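# Randomization Inference with Interdependent Sample Attrition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone missingness keeps many randomized experiments informative despite heavy attrition. Existing inference under this assumption also requires that whether a unit is observed does not depend on the treatments of others. That requirement fails when workers compete for jobs, peers drop out together, or fieldwork stops at a quota. We remove it. We assume only that moving a treatment from a nonrespondent to a respondent leaves the set of respondents unchanged. This allows interactions of any strength on an unknown network, and arbitrary dependence on outcomes. Our main theorem shows that, in every completely randomized or stratified experiment, the ranks of the control respondents are jointly stochastically larger than the control ranks in an experiment without attrition. As a result, the worst-case size of a monotone test based on these ranks equals its size under optional stopping. We obtain finite-sample valid tests of sharp and bounded nulls, and finite-sample Lee bounds for heterogeneous effects. Under threshold missingness, the tests come arbitrarily close to the local power envelope of all tests that assume no interference. The proof uses exterior algebra. A version that also allows equilibrium effects on outcomes contains the skew Bollobás theorem as a special case.

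## 1. Introduction

Most field experiments lose some of their outcomes, and the units that are lost may be unlike those that remain. Without assumptions on who is lost, only worst-case bounds are available (Horowitz and Manski, 2000). Applied work therefore leans on monotone missingness, under which treatment can make a unit respond but never makes it drop out (Zhang and Rubin, 2003; Lee, 2009). Li, Sheng and Yu (2025), henceforth LSY, turned this assumption into finite-sample valid randomization tests. In their Job Corps analysis, it shortens a confidence interval for the wage effect from the whole real line to $[-0.042, 0.087]$.

These gains also rest on the stable unit treatment value assumption (SUTVA) for the missingness indicator. LSY observe in their Remark 2 that their worst-case test does not need it, but their results under monotone missingness assume it. It is doubtful in the leading application: a wage is observed only if the worker has a job, and employment programs can displace untreated job seekers (Crépon et al., 2013). Three questions follow. What should monotone missingness mean when responses interact? Is exact inference possible when a single reassignment can change everybody's response? How much power does it cost?

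For the first question, we ask that the respondents stay the same when a treated nonrespondent hands its treatment to an untreated respondent. Ordinary monotone missingness has this property. So do job rationing, threshold contagion, group withdrawal, and Markov random fields with arbitrary interactions, provided treatment acts on each unit's own propensity to respond.

The answer to the second question is yes. Sort the respondents and record where the controls fall. Theorem 1 couples these positions with those in an experiment without attrition, so that each control respondent ranks at least as high as its counterpart. At worst, the data look like a complete experiment whose sorted list was cut off at a point chosen with hindsight. Theorem 3 shows that this worst case is attained.

For the third question, Theorem 4 shows that a suitable prespecified rank score gives up an arbitrarily small amount of local power relative to the best test that assumes SUTVA. Theorems 5 and 6 drop the null hypothesis and give finite-sample and large-sample Lee bounds.

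The paper relates to three literatures. First, randomization inference with missing outcomes has been developed under independent attrition (Heß and Schmidt, 2026) and under informative attrition with SUTVA (LSY; Chang and Yu, 2026). Chang and Yu's test is finite-sample valid for the sharp null and asymptotically valid for the average effect among always-observed units. We allow interdependent responses, and our bound on the average effect holds in finite samples. We borrow the imputation of high ranks from LSY, the passage to bounded nulls from Caughey et al. (2023), and inference about effects within a realized treatment arm from Rosenbaum (2001).

Second, work on interference provides exact tests of spillover hypotheses (Athey et al., 2018), inference on contrasts relative to a uniformity trial (Rosenbaum, 2007; Choi, 2022), and asymptotics under limited or convergent interference (Sävje et al., 2021; Park and Wager, 2026). There the outcomes are observed. Here interference determines which outcomes are observed, and the respondents need not obey any law of large numbers. Our assumption is a form of Maskin monotonicity (Maskin, 1999) and is close to nonbossiness (Satterthwaite and Sonnenschein, 1981).

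Third, the proof adapts the exterior algebra method of extremal set theory (Lovász, 1977; Frankl, 1982; Kalai, 1984; Scott and Wilmer, 2021). Its change of basis is in the spirit of algebraic shifting (Kalai, 2002). To our knowledge, both the rank domination theorem and this use of the method in randomization inference are new.

## 2. Framework and notation

### 2.1. Potential respondents and potential outcomes

There are $n$ units, and $\mathbf z\in\{0,1\}^n$ denotes an assignment. Let $S(\mathbf z)\subseteq[n]=\{1,\dots,n\}$ be the set of units that respond under $\mathbf z$, meaning that their outcomes are observed. SUTVA would require $S(\mathbf z)=\{i:M_i(z_i)=1\}$ for some indicators $M_i(0)$ and $M_i(1)$. We do not assume this.

The *attrition state*
$$\omega(\mathbf z)=\big(S(\mathbf z),\,(z_i)_{i\notin S(\mathbf z)}\big)$$
records who responds and how the nonrespondents were assigned. A respondent $i$ has outcome $Y_i(z_i,\omega(\mathbf z))\in\mathbb R$. The usual potential outcome model is the case in which the second argument plays no role.

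For the realized assignment $\mathbf Z$, write $Y_i(0)$ and $Y_i(1)$ for the potential outcomes at the state $\omega(\mathbf Z)$, and let $\tau_i=Y_i(1)-Y_i(0)$. We observe $\mathbf Z$, the set $S(\mathbf Z)$, and $Y_i=Y_i(Z_i)$ for $i\in S(\mathbf Z)$.

### 2.2. Treatment assignment

The map $S(\cdot)$ and the potential outcomes are fixed, and they may be related in any way. If they are random but independent of $\mathbf Z$, we condition on them.

Except in Section 5.2, the design is a completely randomized experiment (CRE). That is, $\mathbf Z$ is uniform on the set $\mathcal Z$ of assignments with $n_1\ge1$ treated units and $n_0\ge1$ controls. Other exchangeable designs are covered by conditioning on $n_1$.

## 3. Missingness mechanisms

### 3.1. Monotone missingness with interactions

**Assumption 1 (Exchange monotonicity).** Suppose that, under $\mathbf z\in\mathcal Z$, unit $i$ is a control respondent and unit $j$ is a treated nonrespondent. If $\mathbf z'$ is obtained by exchanging their assignments, then $S(\mathbf z')=S(\mathbf z)$.

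The exchange encourages a unit that already responds and discourages one that already does not. Neither changes its decision, so the others have nothing to react to.

**Example 1 (Peer effects and adaptive fieldwork).** Let the response indicators solve $M_i=f_i(z_i,\mathbf M_{-i})$, where $f_i$ is nondecreasing in $z_i$ and otherwise arbitrary. A solution remains a solution after the exchange, so Assumption 1 holds if solutions are unique. This covers surveys that approach units one at a time, with effort and stopping determined by earlier responses.

Assumption 1 also holds if $f_i$ is nondecreasing in all arguments and response spreads by iteration from $\mathbf M=\mathbf 0$, as in threshold contagion (Granovetter, 1978). By induction, each iterate after the exchange lies between the original iterate and the original limit. ∎

**Remark 1.** Some restriction on interactions is necessary. Any map $S(\cdot)$ on $\mathcal Z$ becomes monotone in each unit's own treatment if we let nobody respond when fewer than $n_1$ units are treated, and everybody respond when more are. Hence own-treatment monotonicity alone has no content in a CRE. ∎

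### 3.2. Missingness determined by optimization

**Assumption 2 (Optimizing missingness).** There are numbers $w_i\ge0$ and a set function $U$, with values in $[-\infty,\infty)$ and not identically $-\infty$, such that $S(\mathbf z)$ maximizes
$$U(S)+\sum_{i\in S}w_iz_i \tag{1}$$
over $S\subseteq[n]$. Ties are broken by a fixed priority order on sets.

Neither $U$ nor the $w_i$ need be known. Assumption 2 implies Assumption 1, because the exchange raises (1) by $w_i$ at $S(\mathbf z)$ and by at most $w_i$ at every other set. Ordinary monotone missingness is the case $w_i=1$ and $U(S)=\sum_{i\in S}u_i$. Here $u_i$ equals $1$, $-1/2$ or $-2$ according as unit $i$ responds always, only when treated, or never.

**Example 2 (Competition for jobs).** Let $U(S)$ be the largest surplus from employing exactly the workers in $S$ without training, and let training add $w_i$ to worker $i$'s output in any job. Efficient employment maximizes (1). With $K$ identical jobs and positive productivities, the $K$ most productive workers are hired. One competitive wage is then a worker's own productivity minus that of the best applicant left unemployed. This wage depends on the treatments of others, but only through $\omega(\mathbf z)$. ∎

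**Example 3 (Markov random fields and group withdrawal).** Let the probability that $S$ responds be proportional to the exponential of (1), as in models of social interaction (Brock and Durlauf, 2001). This is the law of the maximizer after independent standard Gumbel variables are added to the values $U(S)$. Assumption 2 therefore holds conditionally on those variables. Setting $U(S)=-\infty$ unless $S$ is a union of villages makes whole villages stay or leave together. ∎

Our results hold in each of two settings.

- **Setting A.** Assumption 1 holds, and outcomes do not depend on the attrition state.
- **Setting B.** Assumption 2 holds, and outcomes may depend on the attrition state arbitrarily.

If treatment encourages missingness instead, switch the labels of the arms.

## 4. Preliminaries: placements

Fix a rule for ordering the respondents. In Setting A, it is a single total order on $[n]$. In Setting B, it may be a different total order for each attrition state.

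Let $m(\mathbf z)$ be the number of control respondents. For $j\le m(\mathbf z)$, the *placement* $\lambda_j(\mathbf z)$ is the number of treated respondents that precede the $j$th control respondent (Orban and Wolfe, 1982). That control therefore has rank $j+\lambda_j(\mathbf z)$ among the respondents.

For $j\le n_0$, let $\lambda_j^*(\mathbf z)$ be the number of ones before the $j$th zero in the vector $\mathbf z$. Evaluated at a uniform element of $\mathcal Z$, the vector $\boldsymbol\lambda^*=(\lambda_1^*,\dots,\lambda_{n_0}^*)$ has the law of the placements without attrition. This law depends only on $(n_1,n_0)$.

Under SUTVA, LSY compare the data with a composite outcome built from the fixed set of always-observed units. No such set exists here. Conditioning on the realized respondents does not help either.

**Example 4.** Let the outcomes be distinct and unaffected by treatment. Let $\mathcal R\subseteq\mathcal Z$ be the rejection region of the one-sided Wilcoxon test without attrition, and let $\alpha$ be its probability. Suppose that everyone responds when $\mathbf z\in\mathcal R$ and nobody responds otherwise. Assumption 2 holds, with $w_i$ the rank of unit $i$'s outcome.

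Conditionally on full response, the Wilcoxon test always rejects. The monotone-missingness test of LSY, which imputes $+\infty$ for missing outcomes and breaks ties at random, rejects with unconditional probability $2\alpha-\alpha^2$. ∎

## 5. A rank domination theorem

### 5.1. Completely randomized experiments

**Theorem 1.** In Setting A or B, there is a bijection $\Psi:\mathcal Z\to\mathcal Z$ such that
$$\lambda_j(\mathbf z)\ \ge\ \lambda_j^*\big(\Psi(\mathbf z)\big)\qquad\text{for all }\mathbf z\in\mathcal Z\text{ and }1\le j\le m(\mathbf z). \tag{2}$$

Since $\Psi(\mathbf Z)$ is again uniform, (2) bounds the placements below by a vector whose law is known. The bijection depends on the unknown mechanism, but none of our procedures needs to compute it.

The proof attaches a polynomial to each control respondent, with one root for every earlier respondent. The degree of the polynomial encodes the rank. Each assignment then gives an exterior product, and the missingness assumption makes these products linearly independent. A nonzero term in the resulting determinant is the bijection $\Psi$.

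**Remark 2.** Theorem 1 contains the skew Bollobás theorem of Frankl (1982) and Kalai (1984), which helps explain why the proof is algebraic. That theorem concerns sets with $|A_t|=p$, $|B_t|=q$ and $A_t\cap B_t=\emptyset$ for $t\le N$, such that $A_s\cap B_t\ne\emptyset$ whenever $s<t$. It states that $N\le\binom{p+q}{q}$.

To derive it, take $n>p+q$, $n_1=q$ and $w_i=1$. Let $U([n]\setminus A_s)=-s/(N+1)$, with $U=-\infty$ elsewhere. When $B_t$ is treated, exactly $A_t$ is missing. Order $B_t$ last in that state. By (2), $\Psi$ sends these $N$ distinct assignments to vectors that begin with $n-p-q$ zeros. There are $\binom{p+q}{q}$ such vectors. ∎

**Remark 3.** The two settings cannot be merged. Take $n=3$ and $n_1=1$. When unit $i$ is treated, let $i$ and $i+1$ (mod 3) respond, and order $i+1$ first. Assumption 1 holds vacuously, and the order depends only on the state. Yet $\lambda_1=0$ always, whereas $\mathbb P(\lambda_1^*=0)=2/3$. ∎

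### 5.2. Stratified experiments

Let the units be partitioned into strata $I_1,\dots,I_B$, with an independent CRE in each, and let $\mathcal Z$ be the set of possible assignments. Assumption 1 now concerns exchanges within a stratum. Responses may still interact across strata. Define $m_b$, $\lambda_{bj}$ and $\lambda_{bj}^*$ within stratum $b$.

**Theorem 2.** In Setting A or B, there is a bijection $\Psi:\mathcal Z\to\mathcal Z$ such that $\lambda_{bj}(\mathbf z)\ge\lambda_{bj}^*(\Psi(\mathbf z))$ for all $\mathbf z$, all $b$ and all $j\le m_b(\mathbf z)$.

The lower bounds are independent across strata, although the observed placements need not be. For simplicity, we state the remaining results for a single stratum.

## 6. Randomization tests for sharp and bounded nulls

### 6.1. The exact worst-case null distribution

Fix $\boldsymbol\delta\in\mathbb R^n$. Let $H_{\preccurlyeq\boldsymbol\delta}$ be the hypothesis that $\tau_i\le\delta_i$ for every respondent in every state. It includes the sharp null $\tau_i=\delta_i$.

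Order the respondents by $Y_i-\delta_iZ_i$, with ties broken by index, and let $\hat\lambda_1,\dots,\hat\lambda_m$ be the resulting placements. Small placements are evidence against the null. Consider any statistic
$$T=t_m(\hat\lambda_1,\dots,\hat\lambda_m),$$
where $t_0$ is a constant and each $t_m$ is nonincreasing in every argument. The dependence on $m$ is unrestricted. Define
$$G(c)=\mathbb P\Big(\max_{0\le k\le n_0}t_k(\lambda_1^*,\dots,\lambda_k^*)\ge c\Big). \tag{3}$$

**Theorem 3.**

(i) In Setting A or B and under $H_{\preccurlyeq\boldsymbol\delta}$, we have $\mathbb P(T\ge c)\le G(c)$ for every $c$. Moreover, $G(T)$ is a valid p-value: $\mathbb P\{G(T)\le\alpha\}\le\alpha$ for all $\alpha\in(0,1)$.

(ii) There is a population in Setting A that satisfies the sharp null and has $\mathbb P(T\ge c)=G(c)$ for every $c$.

Thus the worst case over all mechanisms is given by a single distribution, which can be simulated. It is the distribution faced by an analyst who reads a complete sorted sample from the bottom and may stop at any control.

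When $t_k$ can only grow as controls are added, the maximum in (3) occurs at $k=n_0$. The classical critical values then apply unchanged. Two examples are the one-sided Smirnov statistic and the rank-sum statistics
$$T_{\mathrm{KS}}=\max_{0\le j\le m}\Big(\frac j{n_0}-\frac{\hat\lambda_j}{n_1}\Big),\qquad T_a=\sum_{j=1}^m a(j+\hat\lambda_j), \tag{4}$$
where $\hat\lambda_0=0$ and $a\ge0$ is a prespecified nonincreasing function.

With $a(r)=\phi(n)-\phi(r)$, the statistic $T_a$ is, up to a constant, the rank-sum statistic of LSY with one change: every missing control receives the top score $\phi(n)$. The two tests coincide whenever $\phi$ is constant on the ranks above the number of respondents.

**Example 5.** The maximum in (3) cannot be dropped in general. Consider rejecting when $\hat\lambda_m$ falls in the lower $\alpha$ tail of the law of $\lambda_m^*$, as if $m$ had been fixed in advance. Let $n\to\infty$ with $n_1/n\to\kappa\in(0,1)$.

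The standardized variables $\lambda^*_{\lceil un_0\rceil}$ converge jointly to a standardized Brownian bridge. Its correlation at $u<u'$ tends to zero with $u/u'$. Taking $K$ widely separated values of $u$ shows that the limiting worst-case size is at least $1-(1-\alpha)^K$. Since $K$ is arbitrary, the size tends to one. ∎

**Remark 4.** Theorem 3 also gives a sensitivity analysis. Suppose that, after a mechanism in Setting A has acted, any number of controls and at most $k$ treated respondents are removed by an arbitrary rule. The $j$th placement falls by at most $k$. Replacing $\hat\lambda_j$ by $\min(\hat\lambda_j+k,n_1)$ therefore restores validity. ∎

### 6.2. Power relative to tests that assume SUTVA

We evaluate power under threshold missingness, the configuration at which Lee's lower bound is attained. Let $n_1/n\to\kappa\in(0,1)$ and $0<\pi_0\le\pi_1\le1$.

Given $\mathbf Z$, let $\xi_1,\dots,\xi_n$ be independent variables on $(0,1)$. They have density $1$ for controls and $1+h/\sqrt n$ for treated units, where $h$ is bounded and $\int h=0$. Unit $i$ responds when $\xi_i\le\pi_{Z_i}$, and its outcome is a fixed strictly increasing function of $\xi_i$.

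Let $h^\uparrow$ be the $L^2(0,1)$ projection of $h$ onto the cone of nondecreasing functions that are constant on $(\pi_0,1)$. Assume $h^\uparrow\ne0$, and put
$$\beta^*=\Phi\Big(\sqrt{\kappa(1-\kappa)}\,\|h^\uparrow\|_2-\Phi^{-1}(1-\alpha)\Big),$$
where $\Phi$ is the standard normal distribution function.

**Theorem 4.**

(i) Consider any sequence of tests that has level $\alpha$ for $H_{\preccurlyeq\mathbf 0}$ in every finite population satisfying SUTVA and $M_i(1)\ge M_i(0)$. Its power has upper limit at most $\beta^*$.

(ii) For every $\varepsilon>0$, there are prespecified scores $a=a_n$ for which the test $\{G(T_a)\le\alpha\}$ has limiting power at least $\beta^*-\varepsilon$.

Part (i) is a standard least favorable distribution argument, and it covers all tests, whether or not they use ranks. The tests in part (ii) are finite-sample valid throughout Settings A and B. Their scores depend on $h$ and $\pi_0$. If the scores are instead tuned to the observed number of control respondents, they must be calibrated by (3).

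## 7. Lee bounds for heterogeneous effects

Let $\mathcal E$ be the set of control respondents, and let
$$\theta=\frac1m\sum_{i\in\mathcal E}\tau_i .$$
Under SUTVA and monotone missingness, $\mathcal E$ is a random sample of the always-observed units. In Setting B, treating a member of $\mathcal E$ leaves the attrition state unchanged. Its $\tau_i$ is therefore the effect of its own treatment with all other assignments held fixed.

Put $\hat\pi=m/n_0$. For $z\in\{0,1\}$, define
$$\hat F_z(y)=\frac{\#\{i\in S(\mathbf Z):Z_i=z,\ Y_i\le y\}}{n_z},\qquad \tilde F(y)=\frac{\#\{i\in\mathcal E:Y_i(1)\le y\}}{n_0}.$$
The function $\tilde F$ is counterfactual. When potential outcomes lie in $[0,1]$ and $m\ge1$, define
$$\hat L=\frac1{\hat\pi}\int_0^1\Big[\hat F_0(y)-\min\{\hat\pi,\hat F_1(y)\}\Big]\,dy .$$
This is Lee's trimming estimator of the lower bound whenever the treated response rate is at least $\hat\pi$.

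### 7.1. Finite-sample bounds

Let $c_\alpha$ be the $1-\alpha$ quantile of $\max_{j\le n_0}(j/n_0-\lambda_j^*/n_1)$. This is the classical one-sided Smirnov critical value.

**Theorem 5.** In Setting A or B, with probability at least $1-\alpha$, the following hold simultaneously.

(i) $\tilde F(y)\le\hat F_1(y)+c_\alpha$ for all $y$.

(ii) For every $\delta\in\mathbb R$, the number of units in $\mathcal E$ with $\tau_i>\delta$ is at least
$$n_0\sup_y\big\{\hat F_0(y-\delta)-\hat F_1(y)-c_\alpha\big\}.$$

(iii) If potential outcomes lie in $[0,1]$ and $m\ge1$, then $\theta\ge\hat L-c_\alpha/\hat\pi$.

Upper bounds follow by reflecting the outcomes. In large samples,
$$c_\alpha\approx\big\{(1/n_1+1/n_0)\log(1/\alpha)/2\big\}^{1/2}.$$
The margin $c_\alpha$ is therefore of order $n^{-1/2}$ for comparable arm sizes, even if the response rate never settles down. For the Job Corps arm sizes, $n_1=5546$ and $n_0=3599$, the approximation gives $c_{0.05}\approx0.026$.

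### 7.2. A normal approximation

A normal margin is available when the observed distributions do settle down. Let $\hat q=\min\big(1,\inf\{y:\hat F_1(y)\ge\hat\pi\}\big)$ be the trimming point. Let $\hat\sigma^2$ be the variance, with divisor $n_1$, of $(\hat q-Y_i)_+$ over the treated units, where nonrespondents contribute the value zero.

**Theorem 6.** Consider a sequence of experiments in Setting A or B, with potential outcomes in $[0,1]$ and $n_1/n\to\kappa\in(0,1)$. Suppose that:

- $\hat\pi\to\pi$ in probability, for a constant $\pi$;
- $\hat F_1(y)\to F_1(y)$ in probability for almost every $y\in[0,1]$, for a nonrandom function $F_1$;
- within $[0,1]$, the set $\{F_1=\pi\}$ has Lebesgue measure zero, and the set $\{0<F_1<\pi\}$ has positive measure.

Then
$$\liminf_{n\to\infty}\ \mathbb P\Big(\theta\ge\hat L-\Phi^{-1}(1-\alpha)\,\frac{\hat\sigma}{\hat\pi}\sqrt{\frac1{n_1}+\frac1{n_0}}\Big)\ \ge\ 1-\alpha .$$

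Apart from the factor $1/\hat\pi$, this is the ordinary standard error for a difference between the two arms in the mean of a fixed variable. It is not inflated for interference. The theorem needs no mixing condition and no rate of convergence.

## 8. Discussion

Monotone missingness keeps its inferential value when responses interact, even when the interactions are strong and unknown. In practice, one can fix a rank score in advance, give every missing control the top score, and use the usual permutation distribution. The score should be flat above the anticipated response rate. When little is known in advance, the Smirnov statistic needs no tuning and also yields the bounds of Theorem 5.

The results have three limits. First, Assumption 1 excludes spillovers in which treatment changes another unit's response without changing the recipient's own. Second, our averages and counts refer to the control respondents, since there is no fixed always-observed group. Third, the proof uses the structure of complete or stratified randomization. Whether a comparable result holds under rerandomization or cluster randomization remains open.

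---

# Supplementary Material

## A1. Useful lemmas

The first three lemmas concern the stratified experiment of Section 5.2. Identify an assignment with its set of controls $C$, and let $\mathcal C$ be the family of possible control sets. Write $S(C)$ for the respondents, $\prec_C$ for the order used at $C$, and $I(c)$ for the stratum of unit $c$.

We use three standard facts about the exterior product $u_1\wedge\dots\wedge u_k$ of vectors in $\mathbb R^n$.

- It is multilinear and alternating.
- For any basis of $\mathbb R^n$, the products of its $k$-element subsets form a basis of the $k$th exterior power.
- The coefficients of $u_1\wedge\dots\wedge u_k$ in that basis are the $k\times k$ minors of the coordinate matrix.

Signs will not matter, so we leave the order of factors unspecified.

Let $e_1,\dots,e_n$ be the standard basis, let $e_C=\bigwedge_{c\in C}e_c$, and let $\Lambda=\operatorname{span}\{e_C:C\in\mathcal C\}$. For $\mathbf x\in\mathbb R^n$ and $c\in C$, define
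$$u_c^C=\begin{cases}\displaystyle\sum_{i\in I(c)}e_i\prod_{s\in S(C)\cap I(c),\ s\prec_C c}(x_i-x_s),&c\in S(C),\\[3ex] e_c,&c\notin S(C),\end{cases}\qquad v_C=\bigwedge_{c\in C}u_c^C .$$
Each $u_c^C$ is supported on $I(c)$, so $v_C\in\Lambda$. Let $P(\mathbf x)$ be the determinant of the square matrix that expresses $(v_C)_{C\in\mathcal C}$ in the basis $(e_C)_{C\in\mathcal C}$. It is a polynomial in $\mathbf x$.

**Lemma A1.** If $P$ is not identically zero, then the bijection in Theorem 2 exists.

**Lemma A2.** In Setting A, $P$ is not identically zero.

**Lemma A3.** In Setting B, $P(\mathbf x)\ne0$ whenever $x_1,\dots,x_n$ are distinct.

## A2. Proofs of the main results

**Proof of Theorems 1 and 2.** Theorem 2 follows from Lemmas A1–A3. Theorem 1 is the case of one stratum. ∎

**Proof of Theorem 3.** (i) Apply Theorem 1 with the respondents ordered by $Y_i(1)-\delta_i$ and ties broken by index. This order is fixed in Setting A, and it depends only on the state in Setting B.

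Passing to the observed values $Y_i-\delta_iZ_i$ leaves the treated values unchanged. Under the null, it weakly raises the control values. Each control respondent is then preceded by at least as many treated respondents as before. Hence
$$\hat\lambda_j\ge\lambda_j(\mathbf Z)\ge\lambda_j^*(\Psi(\mathbf Z))\qquad(j\le m).$$
Since $t_m$ is nonincreasing, $T\le T^*$, where $T^*$ is the maximum in (3) evaluated at $\Psi(\mathbf Z)$.

The tail function of $T^*$ is $G$, so $\mathbb P(T\ge c)\le G(c)$. Also $G(T)\ge G(T^*)$, and $\mathbb P\{G(T^*)\le\alpha\}\le\alpha$.

(ii) Let $Y_i(0)=i$ and $Y_i(1)=i+\delta_i$. For each $\mathbf z$, let $k(\mathbf z)$ maximize $t_k(\lambda_1^*(\mathbf z),\dots,\lambda_k^*(\mathbf z))$. Let the respondents be all treated units together with the first $k(\mathbf z)$ controls.

There is never a treated nonrespondent, so Assumption 1 holds. Moreover, $m=k(\mathbf Z)$ and $\hat\lambda_j=\lambda_j^*(\mathbf Z)$. Thus $T$ equals the maximum in (3). ∎

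**Proof of Theorem 4.** The cone contains the constants and is closed under truncation. Hence $\int h^\uparrow=0$ and $h^\uparrow$ is bounded. Put $g=h-h^\uparrow$. The projection property gives $\langle g,h^\uparrow\rangle=0$, and $\langle g,f\rangle\le0$ for all $f$ in the cone. Taking $f=-\mathbf 1_{(0,u]}$ shows that
$$\int_0^u g\ge0\qquad(u\le\pi_0). \tag{A1}$$

(i) Define a null law by giving $\xi_i$ density $1+\kappa h^\uparrow/\sqrt n$ under control and $1+(\kappa h^\uparrow+g)/\sqrt n$ under treatment. These are densities for large $n$.

Let $X(z)$ be the recorded outcome in arm $z$, with a missing outcome coded as $+\infty$. By (A1) and $\pi_0\le\pi_1$, the variable $X(1)$ is stochastically smaller than $X(0)$. Draw $n$ independent pairs with these marginals and with $X_i(1)\le X_i(0)$.

The resulting population has $M_i(1)\ge M_i(0)$, and its unobservable outcomes can be filled in so that $H_{\preccurlyeq\mathbf 0}$ holds. Averaging over populations, each test in (i) has level $\alpha$ under the null law.

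Now regard the test as a function of $(\mathbf Z,\boldsymbol\xi)$. All perturbations are bounded, so a second-order expansion and the central limit theorem apply to the log likelihood ratio of the alternative to this null. It converges to $N(-s^2/2,s^2)$ under the null and to $N(s^2/2,s^2)$ under the alternative, where
$$s^2=\kappa\,\|(1-\kappa)h^\uparrow\|_2^2+(1-\kappa)\,\|\kappa h^\uparrow\|_2^2=\kappa(1-\kappa)\|h^\uparrow\|_2^2 .$$
The Neyman–Pearson lemma bounds the limiting power by $\beta^*$.

(ii) Extend $h^\uparrow$ to $[1,\infty)$ by its left limit at $1$. For small $\eta>0$, set
$$J(u)=h^\uparrow(u+\eta),\qquad a(r)=J(1)-J\Big(\frac r{n+1}\Big).$$
Then $a$ is nonnegative and nonincreasing, and it vanishes for $r>(n+1)(\pi_0-\eta)$.

With probability tending to one, more than $(n+1)(\pi_0-\eta)$ units have $\xi_i\le\pi_0$, and all such units respond. On that event, $T_a$ equals its complete-data value. Up to a constant, this value is $\sum_iZ_iJ\{R_i/(n+1)\}$, where $R_i$ is the rank of $\xi_i$. The function $G$ is the corresponding complete-data null tail.

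Let $\bar J=\int_0^1J$. For uniform $\xi_i$, Hájek's projection theorem (van der Vaart, 1998, Theorem 13.5) shows that the centered rank statistic equals
$$\sum_i(Z_i-n_1/n)J(\xi_i)+o_p(\sqrt n).$$
Le Cam's third lemma then gives the limiting power
$$\Phi\Big(\sqrt{\kappa(1-\kappa)}\,\frac{\langle J,h\rangle}{\|J-\bar J\|_2}-\Phi^{-1}(1-\alpha)\Big).$$
As $\eta\to0$, we have $J\to h^\uparrow$ in $L^2$. Since $\langle h^\uparrow,h\rangle=\|h^\uparrow\|_2^2$, the limiting power tends to $\beta^*$. ∎

**Proof of Theorem 5.** Apply Theorem 1 with the respondents ordered by $Y_i(1)$ and ties broken by index. Write $\lambda_j^*=\lambda_j^*(\Psi(\mathbf Z))$.

Fix $y$ and let $j=n_0\tilde F(y)$. If $j\ge1$, the $j$th control respondent has $Y_i(1)\le y$, and so does every treated respondent before it. Hence
$$\lambda_j^*\le\lambda_j\le n_1\hat F_1(y). \tag{A2}$$
It follows that $\tilde F(y)-\hat F_1(y)\le\max_{l\le n_0}(l/n_0-\lambda_l^*/n_1)$. This also holds when $j=0$, because the maximum is nonnegative. The maximum is at most $c_\alpha$ with probability at least $1-\alpha$, which proves (i).

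Parts (ii) and (iii) follow on the same event. For (ii), at least $n_0\{\hat F_0(y-\delta)-\tilde F(y)\}$ units in $\mathcal E$ have both $Y_i(0)\le y-\delta$ and $Y_i(1)>y$. Each of them has $\tau_i>\delta$.

For (iii), we have $\hat\pi\theta=\int_0^1(\hat F_0-\tilde F)$, so
$$\hat\pi(\hat L-\theta)=\int_0^1\big[\tilde F(y)-\min\{\hat\pi,\hat F_1(y)\}\big]\,dy. \tag{A3}$$
By (i) and $\tilde F\le\hat\pi$, the integrand is at most $c_\alpha$. ∎

**Proof of Theorem 6.** Keep the coupling from the previous proof, and define
$$H(u)=\frac{\#\{j\le n_0:\lambda_j^*\le n_1u\}}{n_0},\qquad r_n=\sqrt{n_1n_0/n},\qquad \mathbb B_n(u)=r_n\{H(u)-u\}.$$
The function $H$ has the law of the empirical P–P curve of two independent uniform samples. Hence $\mathbb B_n$ converges weakly, in the supremum norm, to a Brownian bridge (Pyke and Shorack, 1968).

By (A2), $\tilde F(y)\le\min\{\hat\pi,H(\hat F_1(y))\}$. Thus (A3) gives $r_n\hat\pi(\hat L-\theta)\le\int_0^1\gamma_n(y)\,dy$, where
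$$\gamma_n(y)=r_n\big[\min\{\hat\pi,H(\hat F_1(y))\}-\min\{\hat\pi,\hat F_1(y)\}\big].$$

Let $A=\{y\in[0,1]:F_1(y)<\pi\}$. For almost every $y\in A$, we have $\gamma_n(y)=\mathbb B_n(\hat F_1(y))$ with probability tending to one. For almost every $y\notin A$, we have $\gamma_n(y)=0$ with probability tending to one. Asymptotic equicontinuity of $\mathbb B_n$ therefore gives, for almost every $y$,
$$\gamma_n(y)-\mathbb B_n(F_1(y))\mathbf 1_A(y)\to0\quad\text{in probability}.$$
This step needs no independence between $\mathbb B_n$ and $\hat F_1$.

The difference is bounded by $2\|\mathbb B_n\|_\infty$. Apply Fubini's theorem and bounded convergence on the events $\{\|\mathbb B_n\|_\infty\le K\}$, and then let $K\to\infty$. We obtain
$$\int_0^1\gamma_n(y)\,dy=\int_A\mathbb B_n(F_1(y))\,dy+o_p(1)\ \Longrightarrow\ N(0,\sigma^2),$$
where
$$\sigma^2=\int_A\int_A\big[\min\{F_1(y),F_1(y')\}-F_1(y)F_1(y')\big]\,dy\,dy'>0 .$$

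Finally, $\hat\sigma^2$ is the same double integral with $\hat F_1$ in place of $F_1$ and $\{\hat F_1<\hat\pi\}$ in place of $A$. Bounded convergence gives $\hat\sigma\to\sigma$ in probability. Slutsky's theorem completes the proof. ∎

## A3. Proofs of the lemmas

**Proof of Lemma A1.** Choose $\mathbf x$ with distinct coordinates and $P(\mathbf x)\ne0$. For each stratum, put
$$f_{br}=\sum_{i\in I_b}x_i^{\,r-1}e_i\qquad(1\le r\le|I_b|).$$
By the Vandermonde determinant, these vectors form a basis of $\operatorname{span}\{e_i:i\in I_b\}$.

For $C'\in\mathcal C$, let $f_{C'}$ be the exterior product of those $f_{br}$ for which the $r$th unit of $I_b$, in index order, belongs to $C'$. The vectors $f_{C'}$ form a basis of $\Lambda$.

The matrix expressing the $v_C$ in this basis is nonsingular, so some term in the expansion of its determinant is nonzero. That term gives a bijection $\Psi$ of $\mathcal C$ such that $f_{\Psi(C)}$ has a nonzero coefficient in $v_C$ for every $C$.

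Fix $C$, $b$ and $j\le m_b(C)$. The $l$th control respondent in stratum $b$ is preceded by $l-1+\lambda_{bl}(C)$ respondents of that stratum. Its vector $u_c^C$ therefore evaluates a polynomial of that degree. For all $l\le j$, these vectors lie in
$$\operatorname{span}\{f_{br}:r\le j+\lambda_{bj}(C)\}.$$
Every basis element appearing in $v_C$ thus contains at least $j$ distinct factors $f_{br}$ with $r\le j+\lambda_{bj}(C)$.

In particular, $\Psi(C)$ has at least $j$ controls among the first $j+\lambda_{bj}(C)$ units of $I_b$. This says that $\lambda_{bj}^*(\Psi(C))\le\lambda_{bj}(C)$. ∎

**Proof of Lemma A2.** We use induction on $n$, allowing strata that are empty or lie entirely in one arm. For $n=0$, we have $P=1$. For $n\ge1$, relabel the units so that unit 1 comes first in the fixed order, and let $I=I(1)$.

*Step 1: remove unit 1.* Let $\mathcal C_1=\{C:1\notin C\}$ and $\mathcal C_0=\{C:1\in C\}$. Deleting unit 1 turns each nonempty family $\mathcal C_z$ into a stratified experiment on units $2,\dots,n$. Its control sets are $C\setminus\{1\}$ and its respondent sets are $S(C)\setminus\{1\}$. Assumption 1 is inherited.

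Let $\bar u_c^C$ and $\bar v_C$ be the vectors built in these reduced experiments. Let $\Lambda_z=\operatorname{span}\{e_{C\setminus\{1\}}:C\in\mathcal C_z\}$, which is $\{0\}$ if $\mathcal C_z$ is empty. Then
$$\Lambda=\Lambda_1\oplus(e_1\wedge\Lambda_0).$$
By induction, the reduced determinants are nonzero polynomials. We can therefore fix $x_2,\dots,x_n$ so that $(\bar v_C)_{C\in\mathcal C_z}$ is a basis of $\Lambda_z$ for both values of $z$.

*Step 2: choose $x_1$.* Define a diagonal map on $\operatorname{span}\{e_2,\dots,e_n\}$ by $De_i=(1-x_i/x_1)e_i$ for $i\in I$, and $De_i=e_i$ otherwise. Let $D$ act on exterior products factor by factor. Put
$$\tilde v_C=\begin{cases}D\bar v_C,&1\in S(C),\\ \bar v_C,&1\notin S(C).\end{cases}$$
As $x_1\to\infty$, the map $D$ tends to the identity. Fix $x_1$ so large that $D$ is invertible and $(\tilde v_C)_{C\in\mathcal C_z}$ is still a basis of $\Lambda_z$ for both values of $z$.

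*Step 3: compare the factors.* Let $c\in C\setminus\{1\}$.

If $1\in S(C)$, then $u_c^C$ is a nonzero multiple of $D\bar u_c^C$. Indeed, a respondent $c\in I$ gains the polynomial factor $x_i-x_1$, so $u_c^C=-x_1D\bar u_c^C$. For every other $c$, the vector $u_c^C=\bar u_c^C$ is an eigenvector of $D$.

If $1\notin S(C)$, then $u_c^C=\bar u_c^C+\alpha_ce_1$ for a scalar $\alpha_c$. This scalar is zero unless $c\in S(C)\cap I$.

*Step 4: compute the span.* Let $V=\operatorname{span}\{v_C:C\in\mathcal C\}$. There are four cases for unit 1.

(a) *It is a missing control.* Then $u_1^C=e_1$, so $v_C=\pm e_1\wedge\tilde v_C$.

(b) *It is a treated respondent.* Then $v_C$ is a nonzero multiple of $\tilde v_C$.

(c) *It is a treated nonrespondent.* Expanding the product gives
$$v_C=\tilde v_C+\sum_{c\in C\cap S(C)\cap I}\pm\,\alpha_c\ e_1\wedge\bigwedge_{c'\in C\setminus\{c\}}\bar u_{c'}^C .$$
For each $c$ in the sum, let $C'=(C\setminus\{c\})\cup\{1\}$. This exchanges a control respondent with a treated nonrespondent of the same stratum, so Assumption 1 gives $S(C')=S(C)$. Therefore $\bar u_{c'}^{C'}=\bar u_{c'}^C$ for all $c'\in C\setminus\{c\}$. By case (a), the corresponding term equals $\pm\alpha_cv_{C'}$. Hence $\tilde v_C\in V$.

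Cases (b) and (c) together show that $\Lambda_1\subseteq V$.

(d) *It is a control respondent.* Then $u_1^C=e_1+\sum_{i\in I\setminus\{1\}}e_i$. So $v_C$ is a nonzero multiple of $e_1\wedge\tilde v_C$ plus an element of $\Lambda_1$. Hence $e_1\wedge\tilde v_C\in V$.

Cases (a) and (d) together show that $e_1\wedge\Lambda_0\subseteq V$.

Thus $V=\Lambda$. There are exactly $\dim\Lambda$ vectors $v_C$, so they form a basis, and $P(\mathbf x)\ne0$. ∎

**Proof of Lemma A3.** There are finitely many assignments. A small perturbation of $U$ in the priority order therefore makes $S(C)$ the unique maximizer of (1) for every $C$. A still smaller perturbation makes every $w_i$ positive without changing $S(\cdot)$.

Subtracting $\sum_{i\notin C}w_i$ from (1) shows that $S(C)$ uniquely maximizes
$$\Omega(S,C)=U(S)-\sum_{i\notin S\cup C}w_i .$$
Let $W(C)=\Omega(S(C),C)$. Let $\rho(C)$ be the sum of the $\prec_C$-ranks, among all respondents, of the control respondents.

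Suppose that $e_{C'}$ has a nonzero coefficient in $v_C$, and write $S=S(C)$. The product $v_C$ contains the factor $e_c$ for every $c\in C\setminus S$, so $C'\supseteq C\setminus S$. Therefore
$$W(C')\ge\Omega(S,C')\ge\Omega(S,C)=W(C).$$
If $W(C')=W(C)$, uniqueness gives $S(C')=S$, and positivity of the $w_i$ gives $C'\setminus S=C\setminus S$. The two assignments then have the same attrition state, and hence the same order.

For any $C'$ with the same state as $C$, the coefficient of $e_{C'}$ in $v_C$ is, up to sign, a minor. Its rows are indexed by $c\in C\cap S$, its columns are indexed by $i\in C'\cap S$, and its $(c,i)$ entry is the $i$th coordinate of $u_c^C$. That entry is zero when $i\prec_Cc$ and nonzero when $i=c$.

For $C'=C$, the minor is triangular with nonzero diagonal, so it is nonzero. For $C'\ne C$, a nonzero minor requires a bijection from $C\cap S$ to $C'\cap S$ that moves no element earlier in the order. This forces $\rho(C')>\rho(C)$.

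Now sort $\mathcal C$ lexicographically by $(W,\rho)$. The matrix defining $P(\mathbf x)$ is then triangular with nonzero diagonal, so $P(\mathbf x)\ne0$. ∎
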